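# Certifying What Shifted in Monitoring-by-Betting: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring-by-betting detects distribution shifts by letting a bettor learn which witness functions to track. These witnesses are then read as an account of what shifted, but existing guarantees cover only the alarm. We ask whether an alarm always carries enough evidence to name a function whose mean has truly increased. For any detector on a finite sample space with a known pre-change distribution and false-alarm probability $\alpha$, we show that this can be done with error probability arbitrarily close to $\frac12\sqrt\alpha$, uniformly over the changepoint and the post-change distribution. A bettor on three letters shows that both the square root and the constant $\frac12$ are optimal. On general spaces, an explicit weighted sum of any bettor's witnesses attains the square root of the nominal level, up to a constant. Short lists of concepts are much harder to certify. With horizon $T$ and threshold $T^{1+\beta}$, the false-alarm probability is at most $T^{-\beta}$, yet the worst-case probability that all $K$ reported witnesses are wrong does not vanish as $T$ grows. For large $\beta$, it is $e^{-(1+o(1))K\beta}$.

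## 1 Introduction

A team that monitors a deployed AI system needs to know what changed before it can act on an alarm. The framework of Zhou et al. [1] appears to supply this information along with the alarm. A bettor repeatedly proposes a witness function, such as a yes/no concept suggested by an LLM, and gains wealth when new observations score above the pre-change mean. When the wealth crosses a threshold, the concepts in use serve as a diagnosis. In their experiments, these concepts often match the injected shift.

Nevertheless, false-alarm control does not by itself validate the diagnosis. Wealth is pooled across witnesses, so an alarm can occur even though no single witness has earned much. Moreover, some of the wealth may have been won by luck before the change, on a witness that points away from the eventual shift. Because the changepoint is unknown, these winnings cannot simply be removed.

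This leads to our question: *does an alarm always contain enough evidence to certify the direction of the shift?* We study it by appending one move to the monitoring game.

> **Explanation-Game**
> 1. A given detector monitors the stream until it raises an alarm.
> 2. Without collecting more data, an explainer reports a function $h$.
> 3. The explainer loses unless the post-change mean of $h$ exceeds its pre-change mean.

We find that the answer depends on the form of the explanation. The table gives the worst-case probability of making a wrong claim by time $T$, for a betting monitor with threshold $T^{1+\beta}$ and a known pre-change distribution.

| Claim made at the alarm | Error probability | Source |
|---|---|---|
| A change occurred | at most $T^{-\beta}$ | [2] |
| The mean of $h$ rose (changepoint known) | at most $T^{-\beta}$ | Theorem 3 |
| The mean of $h$ rose (changepoint unknown, finite spaces) | $(\frac12+o(1))T^{-\beta/2}$ | Theorems 1, 2 |
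| The mean of at least one of $K$ witnesses rose | $e^{-(1+o(1))K\beta}$ | Theorem 4 |

Here $T\to\infty$, followed in the last row by $\beta\to\infty$. The upper bound in the third row holds for every stopping rule with the same false-alarm guarantee, whether or not it is based on betting.

## 2 Related work

**Monitoring by betting.** Shin et al. [2] introduced e-detectors, and Zhou et al. [1] combined them with learned witnesses and a calibration set. Ramdas [3], following Yakir, argues that a detector with nominal run length $A$ should have false-alarm probability at most $T/A$ by time $T$. On finite spaces, Theorem 1 shows that this requirement also yields a guarantee about the direction of the change.

**Change diagnosis.** Sequential change diagnosis [4, 5, 6] designs a stopping rule together with a choice among finitely many known post-change laws. Warner and Fellouris [6] show how pre-change data can corrupt this choice, and they discard the data before an estimated changepoint. Our warning time in Section 4.1 has the same purpose. Chen et al. [7] recover the shifted coordinates of a Gaussian mean after a particular detector stops. In our setting the stopping rule is given and the post-change law is unrestricted.

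**Inference after an arbitrary detector.** The closest work in scope is that of Saha and Ramdas [8, 9]. They construct confidence sets for the changepoint and, in parametric models, for the post-change parameter. Such sets need not determine a direction. To our knowledge, the error of an explainer that must commit to a direction at every alarm of a given detector has not been characterized.

**Techniques.** The proof of Theorem 1 uses the second moment of a mixture likelihood ratio [10], restricted to pairs with low overlap as in [11]. Its constant comes from a degree count like the one behind Mantel's theorem on triangle-free graphs. Validating an online learner's hypotheses on later data, as in Theorem 4, goes back to online-to-batch conversion [12, 13].

## 3 The Explanation Game

We observe independent $X_1,X_2,\ldots\in\mathcal X$, with law $P$ up to an unknown time $\nu\ge0$ and an unknown law $Q\ne P$ afterwards. We write $\mathbb P_{\nu,Q}$ for their joint law, $\mathbb P_\infty$ for the law without a change, and $Ph=\int h\,dP$. A detector is a possibly randomized stopping time $\tau$. Its false-alarm probability by the horizon $T$ is $\mathrm{PFA}_T=\mathbb P_\infty(\tau\le T)$.

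**Definition 1 (Explainer).** An explainer is a possibly randomized rule that maps the information available at time $\tau$ to a bounded function $h$ on $\mathcal X$. We call $h$ *faithful* if $Qh>Ph$. The misattribution probability is
$$\mathrm{MIS}_T=\sup_{\nu\ge0,\ Q\ne P}\ \mathbb P_{\nu,Q}(\nu<\tau\le T,\ Qh\le Ph).$$

Thus $\mathrm{MIS}_T$ counts true alarms that receive a wrong explanation.

Our main example is the Shiryaev–Roberts (SR) detector of [1]. Using only past observations and independent randomness, a *bettor* chooses a witness $f_t:\mathcal X\to[0,1]$ and a stake $\lambda_t\in[0,1]$. In the *idealized game*, $g_t=\lambda_t(f_t-Pf_t)$ and
$$E_t^{(j)}=\prod_{s=j}^t\bigl(1+g_s(X_s)\bigr),\qquad M_t=\sum_{j=1}^tE_t^{(j)}=(1+M_{t-1})\bigl(1+g_t(X_t)\bigr),$$
with $M_0=0$. The alarm time is $\tau=\inf\{t:M_t\ge A\}$. Since $M_t-t$ is a martingale under $\mathbb P_\infty$, we have $\mathrm{PFA}_T\le T/A$.

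In the *approximate game*, $Pf_t$ is replaced by the average of $f_t$ over an independent calibration set of $m$ draws from $P$, which the bettor does not see. All proofs are in Appendix A.

### 3.1 Every alarm can be explained

Our first result assumes nothing about how the detector was built.

**Theorem 1.** *Let $\mathcal X$ be finite and let $P$ have full support. For every detector $\tau$, horizon $T$ and $\varepsilon>0$, there is an explainer with*
$$\mathrm{MIS}_T\le\tfrac12\sqrt{\mathrm{PFA}_T}+\varepsilon .$$

The bound does not depend on the size of $\mathcal X$, and it requires no separation between $P$ and $Q$. Intuitively, an alarm is hard to explain only when the data support two changes that point in opposite directions. The product of their likelihood ratios is a supermartingale under $\mathbb P_\infty$, even if their changepoints differ. The two ratios therefore cannot both exceed $\alpha^{-1/2}$ throughout an event of null probability $\alpha$.

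### 3.2 The square root is necessary

Bounded bets already produce the worst case.

**Theorem 2.** *Let $T\to\infty$, and let $A=A_T$ satisfy $\liminf A/T>1$ and $\log A\le T^{1/10}$. There are laws $P=P_T$ with full support on three letters, and deterministic bettors in the idealized game, for which every explainer has*
$$\mathrm{MIS}_T\ge\bigl(\tfrac12-o(1)\bigr)\sqrt{T/A}.$$

The bettor earns half of the required log-wealth slowly on one witness, and the other half quickly on another. The data then fit an early, small change as well as they fit a late, large change in the opposite direction. Taking $A=T/\alpha$ gives the exact value of the game.

**Corollary 1.** *For every $\alpha\in(0,1)$,*
$$\sup\ \inf_{\text{explainers}}\mathrm{MIS}_T=\tfrac12\sqrt\alpha ,$$
*where the supremum is over finite $\mathcal X$, fully supported $P$, horizons $T$, and detectors with $\mathrm{PFA}_T\le\alpha$. The value is unchanged if only SR detectors are allowed.*

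## 4 Explanation strategies

The explainer in Theorem 1 comes from a minimax argument. It must know how the detector would behave on every stream, which is unrealistic when the bettor is a person or an LLM. We now give rules that use only the bets actually placed and that work on any measurable space.

### 4.1 Explainer for black-box shifts

The first rule combines the bettor's witnesses and requires no further annotation of the data.

> **Warn-then-Explain**
> 1. Record the warning time $\sigma=\tau\wedge\inf\{t\ge1:M_t\ge\sqrt{tA}\}$.
> 2. At the alarm, compute $\pi_s=\sum_{j\le s}E_\tau^{(j)}/M_\tau$, the share of wealth held by subgames opened by time $s$.
> 3. Report $h=\sum_{s=\sigma+1}^{\tau}\pi_s\lambda_sf_s$.

The wealth gained before the warning is evidence that the change has already happened. The wealth gained afterwards is evidence for $h$.

**Theorem 3.** *For every bettor and every $T$, Warn-then-Explain satisfies $\mathrm{MIS}_T\le5\sqrt{T/A}$ in the idealized game. In the approximate game, for every $\eta>0$,*
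$$\mathrm{MIS}_T\le5e^{\eta}\sqrt{T/A}+2e^{-2m\eta^2/T^2}.$$
*If $\nu$ is known, then using $\sigma=\nu$ in the idealized game gives error probability at most $T/A$.*

The rule does not need to know $T$, and by Theorem 2 its rate is optimal. Letting $m\to\infty$ and then $\eta\to0$ gives control in the asymptotic sense of [1]. The last statement shows that the square root is due to the unknown changepoint.

### 4.2 Explainer for interpretable shifts

A sum of many witnesses may be hard to read. A *$K$-list explainer* instead reports at most $K$ of the witnesses $f_1,\ldots,f_\tau$. We say that it *errs* if $\nu<\tau\le T$ and none of them is faithful.

**Theorem 4.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. There are positive constants $c,C,T_0$, depending only on $K$ and $\varepsilon$, such that the following hold in the idealized game whenever $T\ge T_0$ and $A=T^{1+\beta}$ with $\beta\ge0$.*

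*(a) There is a $K$-list explainer that, for every bettor and all $P,Q,\nu$, errs with probability at most $Ce^{-(1-\varepsilon)K\beta}$.*

*(b) If $\beta\le\log T$, there are $P$, $\nu$, and a bettor using one yes/no concept per round, such that every $K$-list explainer errs with probability at least $ce^{-(1+\varepsilon)K\beta}$ for some $Q\ne P$.*

In (b), the explainer may know $\nu$ and may see every concept on every observation. The bound even holds if it reports any function of any $K$ concepts, including concepts the bettor never used.

The exponent comes from a harmonic sum. Suppose that, with $r$ rounds left, the bettor adopts a new concept worth $\beta/r$ units of log-wealth per round. Its total gain is about $\beta\log T$, which is enough for an alarm. Yet only about $\beta$ units of evidence can accumulate for any one concept after it is selected. Part (a) shows that no bettor is substantially harder to explain. Its rule divides the growth of wealth into stages and tests the witnesses of a few stages on later observations.

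## 5 Discussion

An alarm does certify a direction of change, but at a weaker level than it certifies the change itself. To first order, an error probability of $\delta$ is guaranteed for the alarm when $\log(A/T)=\log(1/\delta)$. An unrestricted explanation requires twice this amount in the worst case, and a list of $K$ witnesses requires $(\log T)/K$ times this amount.

Our lower bounds concern worst-case bettors, and the particular bettors in [1] may be easier to explain. Theorems 1, 2 and 4 assume a known $P$, and the calibration term in Theorem 3 is small only when $m\gg T^2$. Finally, a faithful function has truly shifted, but it need not be the cause of the shift.

## Appendix A: Proofs

Notation introduced in a proof is local to it. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $s$ reaches $x$ with probability at most $s/x$.

### A.1 Proof of Theorem 1

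We may assume $|\mathcal X|\ge2$. Let $V=\{v:\mathcal X\to\mathbb R,\ Pv=0\}$, with inner product $\langle v,w\rangle=P(vw)$. Identify $Q$ with $v=Q/P-1$, which ranges over the compact convex set $V_+=\{v\in V:v\ge-1\}$. Then $Qh-Ph=\langle v,h\rangle$ for $h\in V$.

For $y\in\mathcal X^t$ with $t\le T$, let $\mu(y)=\mathbb P_\infty(\tau=t,\ X_{1:t}=y)$. The total mass of $\mu$ is $\alpha:=\mathrm{PFA}_T$. Under $\theta=(\nu,v_\theta)$, the same event has probability $\mu(y)L_\theta(y)$, where
$$L_\theta(y)=\prod_{\nu<s\le t}\bigl(1+v_\theta(y_s)\bigr).$$

**Opposed changes.** Write $\theta\sim\theta'$ if $\langle v_\theta,v_{\theta'}\rangle<0$. Under $\mathbb P_\infty$, the time-$s$ factor of $L_\theta L_{\theta'}$ has mean $1$ up to the later of the two changepoints, and mean $1+\langle v_\theta,v_{\theta'}\rangle$ afterwards. Optional stopping gives
$$\sum_y\mu(y)L_\theta(y)L_{\theta'}(y)\le1\qquad\text{whenever }\theta\sim\theta'. \tag{1}$$

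**Finitely many changes.** Let $\Theta$ be finite, with $\langle v_\theta,v_{\theta'}\rangle\ne0$ for all $\theta,\theta'\in\Theta$. Let $\Pi$ be a prior on $\Theta$, and put $d(\theta)=\Pi\{\theta':\theta'\sim\theta\}$. Allow only the reports $\pm v_\theta$ with $\theta\in\Theta$. The smallest $\Pi$-average probability of the event $\{\tau\le T,\ h\text{ unfaithful}\}$ is $\sum_y\mu(y)D(y)$, where
$$D(y)=\min_h\sum_\theta\Pi(\theta)L_\theta(y)\,\mathbf 1\{\langle v_\theta,h\rangle\le0\}.$$
Choosing $h=v_\theta$ shows that, for every $\theta$,
$$D\le\sum_{\theta'\sim\theta}\Pi(\theta')L_{\theta'}. \tag{2}$$
Choosing $h=-v_{\theta'}$ and averaging over $\theta'$ with weights $\Pi$ shows that
$$D\le\sum_\theta\Pi(\theta)\bigl(1-d(\theta)\bigr)L_\theta. \tag{3}$$
Multiply (3) by $D$, apply (2) in each term, and sum against $\mu$. By (1),
$$\sum_y\mu(y)D(y)^2\le\sum_\theta\Pi(\theta)\bigl(1-d(\theta)\bigr)d(\theta)\le\tfrac14 .$$
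Cauchy–Schwarz now gives $\sum_y\mu(y)D(y)\le\frac12\sqrt\alpha$ for every prior. The game is finite. By von Neumann's minimax theorem, one randomized explainer has error at most $\frac12\sqrt\alpha$ at every $\theta\in\Theta$.

**All changes.** The set $V_+$ has nonempty interior in $V$. By avoiding finitely many hyperplanes at each step, we can choose a dense sequence of nonzero $v_1,v_2,\ldots\in V_+$ with no two orthogonal.

Apply the previous step to $\{0,\ldots,T-1\}\times\{v_1,\ldots,v_n\}$, and scale the reports to unit norm. For each $y$, this gives a law $\kappa_y^n$ on the unit sphere of $V$. There are finitely many $y$, so along a subsequence every $\kappa_y^n$ converges weakly to some $\kappa_y$. Define
$$e(\nu,v)=\sum_y\mu(y)L_{(\nu,v)}(y)\,\kappa_y\{h:\langle v,h\rangle<0\}.$$
The set in braces is open, so the portmanteau theorem gives $e(\nu,v_i)\le\frac12\sqrt\alpha$ for all $i$ and all $\nu<T$. By Fatou's lemma, $e$ is lower semicontinuous in $v$. The bound therefore holds on all of $V_+$.

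**Ties.** It remains to handle $\langle v,h\rangle=0$. Fix $\delta\in(0,1)$. Let $G$ be an independent random linear operator on $V$ that has a density and satisfies $\|Gv-(1-\delta)v\|_\infty\le\delta$ for all $v\in V_+$. Then $Gv\in V_+$, and the laws corresponding to $v$ and $Gv$ are within total variation distance $2\delta$.

The explainer draws $h$ from $\kappa_y$ and reports $G^*h$, where $G^*$ is the adjoint. For $v\ne0$, the number $\langle v,G^*h\rangle=\langle Gv,h\rangle$ is almost surely nonzero. The error at $(\nu,v)$ is therefore at most
$$\mathbb E\,e(\nu,Gv)+2T\delta\le\tfrac12\sqrt\alpha+2T\delta .$$
Take $\delta\le\varepsilon/(2T)$. ∎

### A.2 Proof of Theorem 2

**Parameters.** Let
$$n_1=\lfloor T^{0.9}\rfloor,\quad n_2=\lfloor T^{0.3}\rfloor,\quad \eta=T^{-0.45},\quad \nu_2=T-n_2,\quad \nu_1=\nu_2-n_1 .$$
Put $z=\frac12\log(A/\nu_1)$, so that $\liminf z>0$ and $z\le T^{0.1}$. Define $p$ and $q$ by $(1+p)^{n_1}=(1+q)^{n_2}=e^z$. Then $p=(1+o(1))z/n_1$ and $q=(1+o(1))z/n_2$, and so
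$$n_1p^2,\quad n_2q^2,\quad n_2q\eta,\quad n_2p/\eta,\quad n_1q\eta^2\quad\text{all tend to }0. \tag{4}$$

Define three laws on $\{1,2,3\}$ as follows, with the remaining mass on letter 3.

| | letter 1 | letter 2 |
|---|---|---|
| $P$ | $p$ | $q$ |
| $Q_1$ | $0$ | $(1+\eta)q$ |
| $Q_2$ | $(1+1/\eta)p$ | $0$ |

Since $Q_1-P=-\eta(Q_2-P)$, no function is faithful for both $Q_1$ and $Q_2$. Write $\mathbb P_i=\mathbb P_{\nu_i,Q_i}$.

**The bettor.** It stakes $0$ up to time $\nu_1$ and $1$ afterwards. Its witness is $\mathbf 1\{x\ne1\}$ during $(\nu_1,\nu_2]$ and $\mathbf 1\{x\ne2\}$ after $\nu_2$. For large $T$ and $t\le\nu_2$, we have $M_t\le Te^z<\nu_1e^{2z}=A$. Hence $\tau>\nu_2$.

Let $H$ be the event that letter 1 does not occur during $(\nu_1,\nu_2]$ and only letter 3 occurs during $(\nu_2,T]$. On $H$, each of the first $\nu_1$ subgames has wealth $e^{2z}$ at time $T$. Hence $M_T\ge A$ and $\tau\le T$.

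**The two changes agree on $H$.** By (4),
$$\mathbb P_1(H)=\bigl(1-(1+\eta)q\bigr)^{n_2}=(1+o(1))e^{-z},$$
$$\mathbb P_2(H)=(1-p)^{n_1}\bigl(1-(1+1/\eta)p\bigr)^{n_2}=(1+o(1))e^{-z}.$$
Conditionally on $H$, the two laws of $X_{1:T}$ differ only during $(\nu_1,\nu_2]$. There, the indicators of letter 2 are independent Bernoulli variables, with mean $(1+\eta)q$ under $\mathbb P_1$ and $q/(1-p)$ under $\mathbb P_2$.

The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. Since $p=o(\eta)$, the divergence between the two conditional laws is $O(n_1q\eta^2)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

For any explainer, the error probabilities under $\mathbb P_1$ and $\mathbb P_2$ therefore sum to at least
$$\sum_{x_{1:T}\in H}\min\{\mathbb P_1(x_{1:T}),\mathbb P_2(x_{1:T})\}\ge(1-o(1))e^{-z}=(1-o(1))\sqrt{T/A}.$$
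One of the two is at least half of this. ∎

### A.3 Proof of Theorem 3

We may assume $T\le A$. We treat both games together and include the calibration set, if there is one, in $\mathcal F_0$. Let
$$\delta_t=Pg_t,\qquad \Delta_t=\lambda_t(Qf_t-Pf_t),\qquad G=\Bigl\{\sum_{t\le T}|\delta_t|\le\eta\Bigr\}.$$
Then $Qg_t=\Delta_t+\delta_t$. In the idealized game $\delta_t=0$, and we take $\eta=0$.

Since $|g_t|\le1$, on $\{\sigma\le T\}$ we have
$$\sqrt{\sigma A}\le M_\sigma\le2(1+M_{\sigma-1})\le2+2\sqrt{TA}. \tag{5}$$

**Warning before the change.** With empty products equal to one, put
$$S_t=\sum_{j=1}^T\frac1{\sqrt{jA}}\prod_{s=j}^t\bigl(1+g_s(X_s)\bigr)e^{-\delta_s}.$$
Since $(1+x)e^{-x}\le1$, this is a nonnegative supermartingale up to time $\nu$. It starts at $S_0\le(2\sqrt T-1)/\sqrt A$. On $G\cap\{\sigma\le T\}$, (5) gives $S_\sigma\ge e^{-\eta}$. By Ville's inequality,
$$\mathbb P_{\nu,Q}(G,\ \sigma\le T,\ \sigma<\nu)\le e^\eta(2\sqrt T-1)/\sqrt A. \tag{6}$$

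**Warning after the change.** Set $\tilde M_\sigma=M_\sigma$, and for $t>\sigma$ set
$$\tilde M_t=(1+\tilde M_{t-1})\bigl(1+g_t(X_t)\bigr)e^{-Qg_t}.$$
On $\{\nu\le\sigma\le T\}$, the observations after $\sigma$ have law $Q$, so $\tilde M_t-t$ is a supermartingale from time $\sigma$ onward. By optional stopping and (5),
$$\mathbb E[\tilde M_{\tau\wedge T}\mid\mathcal F_\sigma]\le M_\sigma+T-\sigma\le2\sqrt{TA}+T+1. \tag{7}$$
Unroll the recursion and apply Jensen's inequality with weights $E_\tau^{(j)}/M_\tau$. This gives
$$\tilde M_\tau=\sum_{j\le\tau}E_\tau^{(j)}\exp\Bigl(-\sum_{s=\max(j,\sigma+1)}^\tau Qg_s\Bigr)\ge M_\tau\exp\Bigl(-\sum_{s=\sigma+1}^\tau\pi_s(\Delta_s+\delta_s)\Bigr).$$
Now $\sum_{s=\sigma+1}^\tau\pi_s\Delta_s=Qh-Ph$ and $0\le\pi_s\le1$. So on $G\cap\{\tau\le T\}$, an unfaithful $h$ forces $\tilde M_\tau\ge Ae^{-\eta}$. By (7) and Markov's inequality,
$$\mathbb P_{\nu,Q}(G,\ \nu\le\sigma,\ \tau\le T,\ Qh\le Ph)\le e^\eta(2\sqrt{TA}+T+1)/A. \tag{8}$$
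Since $1\le T\le A$, the bounds (6) and (8) sum to at most $5e^\eta\sqrt{T/A}$.

**Calibration term.** The bets are independent of the calibration set. For $a>0$, convexity and Hoeffding's lemma give
$$\mathbb Ee^{a\sum_{t\le T}|\delta_t|}\le\frac1T\sum_{t\le T}\mathbb Ee^{aT|\delta_t|}\le2e^{a^2T^2/(8m)}.$$
Taking $a=4m\eta/T^2$ yields $\mathbb P_{\nu,Q}(G^c)\le2e^{-2m\eta^2/T^2}$.

**Known changepoint.** Take $\sigma=\nu<T$ in the idealized game. The first inequality in (7) and the identity $\mathbb EM_\nu=\nu$ give $\mathbb E[\tilde M_{\tau\wedge T}\mathbf 1\{\tau>\nu\}]\le T$. An error again forces $\tilde M_\tau\ge A$, so it has probability at most $T/A$. ∎

### A.4 Proof of Theorem 4(a)

**Constants.** Fix an integer $d\ge3$ with $(d-2)/(d+4)>1-\varepsilon$, and let $b=1-1/d$. Choose $\rho>0$ so small that $(1+\rho)\frac{2b}{1+b}\le1-\rho b$. Then
$$(1+x)^{\rho b}+(1+bx)^{-\rho}\le2\qquad(-1\le x\le1). \tag{9}$$
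To see this, let $\chi(x)=(1-\rho b)\log(1+x)-(1+\rho)\log(1+bx)$. It vanishes at $0$, and it is nondecreasing on $(-1,1]$ because $b(1+x)/(1+bx)\le2b/(1+b)$. The derivative of the left side of (9) has the sign of $-\chi(x)$, so the maximum is at $x=0$.

Set
$$j=\lceil Kd(d+1)/\rho\rceil,\quad \ell=j+K,\quad n=\lceil\log T\rceil,\quad N=(d+3)n,\quad \gamma=\frac{\beta\log T}{(d+4)n}.$$
For large $T$, we have $(d-2)\gamma\ge(1-\varepsilon)\beta$. It thus suffices to bound the error by $Ce^{-K(d-2)\gamma}$. By enlarging $C$, we may assume $\gamma\ge\log2$.

**Stages.** For $0\le t\le T$, let $U_t=M_t+T-t$. Then $U_0=T$ and
$$U_t=U_{t-1}\bigl(1+u_t(X_t)\bigr),\qquad u_t=\frac{1+M_{t-1}}{U_{t-1}}\,g_t .$$
The function $u_t$ is predictable, takes values in $[-1,1]$, and is a nonnegative multiple of $f_t-Pf_t$.

For $k=0,\ldots,N$, let $\sigma_k$ be the first $t\le T$ with $U_t\ge Te^{(n+k)\gamma}$, or $\infty$ if there is none. The top level equals $A$, so $\sigma_N\le\tau$ on $\{\tau\le T\}$. By Ville's inequality,
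$$\mathbb P_{\nu,Q}(\sigma_0<\nu)\le e^{-n\gamma}. \tag{10}$$
For $k\ge1$, stage $k$ is the interval $I_k=(\sigma_{k-1},\sigma_k]$, and $n_k$ is its length. Since $U$ at most doubles in one step, every completed stage has $n_k\ge1$ and
$$\prod_{s\in I_k}\bigl(1+u_s(X_s)\bigr)\ge e^\gamma/2. \tag{11}$$

**Validation data.** Given a set $J$ of $\ell$ stages, hand each $X_t$ to the latest stage $k\in J$ that ended before $t$ and has so far received fewer than $dn_k$ observations, if there is one. This assignment is predictable, and no observation goes to two stages. Call $J$ *feasible* if every $k\in J$ has received $dn_k$ observations by time $\sigma_N$.

We claim that on $\{\tau\le T\}$ at least $c_1\binom N\ell$ sets are feasible, where $c_1>0$ depends only on $d$ and $\ell$.

Let $r_k=\sigma_N-\sigma_k$, and call stage $k<N$ *roomy* if $r_k\ge(d+1)n_k$. If $k<N$ is not roomy, then $r_{k-1}=r_k+n_k\ge e^{1/(d+2)}r_k$. Since $r_0\le T$ and $r_{N-1}\ge1$, this happens for at most $(d+2)n$ stages. Hence at least $n-1$ stages are roomy.

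Draw $J$ uniformly among the $\ell$-subsets of roomy stages. If $k\in J$ misses its quota, then all $r_k$ observations in $(\sigma_k,\sigma_N]$ went to $k$ or to later members of $J$. Writing $R_k=\sum_{i\in J,\,i>k}n_i$, we get $r_k<dn_k+dR_k$. As $k$ is roomy, this implies $R_k>r_k/(d(d+1))$.

Given $k\in J$, the mean of $R_k$ over the draw of $J$ is at most $\ell r_k/(n-2)$. By Markov's inequality and a union bound, $J$ is infeasible with probability at most $\ell^2d(d+1)/(n-2)$, which is at most $\frac12$ for large $T$. So at least $\frac12\binom{n-1}\ell\ge c_1\binom N\ell$ sets are feasible, as claimed.

**The explainer.** It draws a feasible $J$ uniformly. For $k\in J$, let $Y_{k,1},\ldots,Y_{k,dn_k}$ be the observations handed to stage $k$, and set
$$W_s=\prod_{i=1}^{dn_k}\bigl(1+bu_s(Y_{k,i})\bigr)\quad(s\in I_k),\qquad \bar W_k=\frac1{n_k}\sum_{s\in I_k}W_s .$$
It keeps the $K$ stages with the largest $\bar W_k$. From each of them it independently draws $s$ with probability proportional to $W_s$, and it reports $f_s$.

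Call stage $k$ *weak* if $\bar W_k<w:=2^{1-d}e^{(d-2)\gamma}$. In the next two steps, we fix a deterministic $J$ and intersect all events with $\{\nu\le\sigma_0,\ \tau\le T,\ J\text{ feasible}\}$. The supermartingales start at time $\sigma_0$ on the event $\{\nu\le\sigma_0\le T\}$, where all later observations have law $Q$.

**Few stages are weak.** Let $q_s=Q[(1+bu_s)^{-\rho}]$, and define
$$B_k=\prod_{s\in I_k}q_s\bigl(1+u_s(X_s)\bigr)^{\rho b},\qquad D_k=\prod_{i=1}^{dn_k}\ \prod_{s\in I_k}\Bigl[\frac{(1+bu_s(Y_{k,i}))^{-\rho}}{q_s}\Bigr]^{1/n_k}.$$
Each factor of $B_k$ has conditional mean $q_s\,Q[(1+u_s)^{\rho b}]$. This is at most one, because the two terms sum to at most two by (9). The $i$-th factor of $D_k$ has conditional mean at most one by the AM–GM inequality. Thus, for any fixed $J'\subseteq J$, both $\prod_{k\in J'}B_k$ and $\prod_{k\in J'}D_k$ are values of nonnegative supermartingales started at one.

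By AM–GM, (11), and the identity $bd=d-1$,
$$\bar W_k^{-\rho}\le\prod_{s\in I_k}W_s^{-\rho/n_k}=D_k\prod_{s\in I_k}q_s^d\le D_kB_k^d\,(e^\gamma/2)^{-\rho(d-1)}.$$
A weak stage therefore has $D_kB_k^d\ge e^{\rho\gamma}$.

Suppose that $|J'|=j$ and every stage in $J'$ is weak. Then one of the two products over $J'$ is at least $e^{j\rho\gamma/(d+1)}\ge e^{Kd\gamma}$. By Ville's inequality and a union bound over $J'$, the probability that at least $j$ stages in $J$ are weak is at most $2^{\ell+1}e^{-Kd\gamma}$.

**The other stages rarely mislead.** If fewer than $j$ stages are weak, then none of the $K$ retained stages is weak.

Define $\bar W_k^0$ like $\bar W_k$, but with $u_s$ replaced by $0$ whenever $f_s$ is faithful. The remaining functions satisfy $Qu_s\le0$. So $\bar W_k^0$, updated as its observations arrive, is a supermartingale started at one. Each observation updates at most one stage. Hence $\prod_{k\in J'}\bar W_k^0$ is also a supermartingale started at one, for every fixed $J'\subseteq J$.

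Given the data, the draw from a stage that is not weak is unfaithful with probability at most $\bar W_k^0/w$. Summing over the possible sets $J'$ of $K$ retained stages, the probability of an error with fewer than $j$ weak stages is at most $2^\ell w^{-K}$.

**Conclusion.** Given the data, each $J$ is drawn with probability at most $1/(c_1\binom N\ell)$. Summing over $J$ and adding (10), the error probability is at most
$$e^{-n\gamma}+c_1^{-1}2^\ell\bigl(2e^{-Kd\gamma}+w^{-K}\bigr).$$
Once $n\ge Kd$, this is at most $Ce^{-K(d-2)\gamma}$. ∎

### A.5 Proof of Theorem 4(b)

Choose $a\in(0,\frac12)$ so small that
$$(1+\varepsilon/2)\bigl[(1-a)^2-2a\log(1/a)\bigr]>1. \tag{12}$$
Let $\kappa=(1+\varepsilon/2)(\beta+1)$ and $\nu=\lfloor T/2\rfloor$. For integers $r\in[T^a,T/2]$, let $p_r=\kappa/r$. Since $\beta\le\log T$, we have $\max_rp_r\to0$. All $o(1)$ terms below are uniform in $\beta$.

**The concepts.** For each $r$ there is an infinite pool of yes/no concepts, and an observation records the values of all concepts. Under $P$ they are independent, and each concept in pool $r$ is present with probability $p_r$.

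Under $Q$ they remain independent, and each concept either is *intact* (its probability is unchanged) or has *vanished* (its probability is zero). We draw $Q$ at random. Independently for each concept in pool $r$, the prior odds of intact to vanished are
$$\frac a{1-a}\,(1-p_r)^{-(T-r-\nu)}.$$
Almost surely $Q\ne P$. All probabilities below average over this prior.

Given any initial segment of the stream, the states of the concepts remain independent. A concept seen after time $\nu$ is intact. For any other concept in pool $r$, each post-change observation multiplies the odds by $1-p_r$.

**The bettor.** In round $t=T-r+1$, it selects the first concept in pool $r$ that is absent from $X_{\nu+1},\ldots,X_{t-1}$. Such a concept exists almost surely. Its witness is the indicator that this concept is absent, and its stake is $\lambda=1-a$. In all other rounds it stakes nothing. In particular, $M_t=t<A$ for $t\le\nu$, so $\tau>\nu$.

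**The alarm is likely.** Given the past, the selected concept is intact with probability $a$, so it appears in $X_t$ with probability $ap_r$. Let $Z$ be the number of rounds in which this happens. Then $\mathbb EZ\le a\kappa\log T$, so $Z\le2a\kappa\log T$ with probability at least $\frac12$.

The wealth factor is $1+\lambda p_r$ if the concept is absent, and $a+\lambda p_r\ge a(1+\lambda p_r)$ if it is present. Also $\sum_r1/r=(1-a+o(1))\log T$. On the event $Z\le2a\kappa\log T$, we obtain
$$\begin{aligned}\log M_T&\ge\log\nu+\sum_r\log(1+\lambda p_r)-Z\log(1/a)\\&\ge\log\nu+\kappa\log T\,\bigl[(1-a)^2-2a\log(1/a)-o(1)\bigr].\end{aligned}$$
By (12), this is at least $(1+\beta)\log T=\log A$ for large $T$. Hence $\nu<\tau\le T$ with probability at least $\frac12$.

**No concept is certain.** Given all of $X_1,\ldots,X_T$, a concept in pool $r$ either is known to be intact or has odds $\frac a{1-a}(1-p_r)^r$ of being intact. For large $T$, its posterior probability of being intact is therefore at least
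$$a(1-p_r)^r\ge ae^{-\kappa/(1-p_r)}\ge ae^{-(1+\varepsilon)(\beta+1)}.$$
By posterior independence, any $K$ or fewer concepts chosen from the data are all intact with conditional probability at least the $K$-th power of this bound. In that case their joint law is the same under $P$ and $Q$, so no function of them is faithful.

The average error probability is thus at least $\frac12a^Ke^{-(1+\varepsilon)K(\beta+1)}$, and some $Q\ne P$ attains at least this value. ∎
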